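# A Short Disproof and Repair of the Consistency Theorem for Sparse Orthonormal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse orthonormal approximation (SOAP) method of Nie, Yang and Cao (2018) fits orthonormal functions and individual scores to sparse longitudinal data by least squares. Their main theorem asserts that the fitted functions converge almost surely to the eigenfunctions of the uncentered covariance function. We show that this assertion is false, so it has no proof at full strength. The global minimizers are dense among all orthonormal systems, and inconsistency persists with a fixed basis or a fixed roughness penalty. We then give short proofs of two corrected statements. First, one explicit minimizer, computed from the data, is strongly consistent. This needs only second moments and a positive probability of two observations on a subject. Second, in a correctly specified finite-rank model, all minimizers recover the true subspace.

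KEY WORDS: Functional Data Analysis; Incidental Parameters; Principal Components; Strong Consistency

## 1 Introduction

Functional principal component analysis represents random curves by a few orthonormal functions. When whole curves are observed, the best such functions can be found either by least squares or by an eigen-decomposition (Schmidt, 1907; Eckart and Young, 1936).

When each curve is seen at only a few times, the usual approach pools products of distinct observations on the same subject and decomposes the resulting kernel estimate. Staniswalis and Lee (1998) and Yao et al. (2005) did this with local smoothers, and Hall et al. (2006) studied the rates of convergence. Yan and Yao (2026) obtained minimax rates for a series version under fourth-moment and smoothness conditions.

Nie, Yang and Cao (2018), hereafter NYC, instead apply least squares directly to the sparse observations. Their Theorems 2 and 3 state that the minimizers are strongly consistent. Since every subject brings its own unknown scores, this is an incidental parameter problem in the sense of Neyman and Scott (1948), and consistency is not automatic. We refer throughout to the arXiv text of NYC. We have not examined its supplementary file or the later journal version, and we use none of its lemmas.

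The objective of this article is to find the true content of that consistency theorem and to prove it simply. We obtain three conclusions. First, the theorem as stated fails for every process. Second, its conclusion holds for a particular minimizer, without the fourth-moment assumption of NYC. The proof needs only one algebraic identity, dominated convergence and Hoeffding's inequality. Third, for minimizers within a fixed basis, the span is consistent when the rank is correctly specified, and can be inconsistent otherwise.

The positive results rest on known ideas. The kernel estimate in Section 3 is the series estimate of Yan and Yao (2026, equation (4)), with the standard device of clipping added. Lemma 1 is the maximum principle of Fan (1949) in the quantitative form of Vu and Lei (2013, Lemma 4.2), who also used it to bound perturbations of eigenspaces. Lemma 2 follows the consistency argument of Wald (1949). Both lemmas are proved here. We are not aware of an earlier statement of the two counterexamples.

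Section 2 sets up the model and the claim. Section 3 constructs the consistent minimizer. Section 4 states the theoretical results, and Section 5 applies them to random straight lines. Section 6 concludes. The Appendix contains all proofs.

## 2 Functional Empirical Components

Let $X$ be a jointly measurable process on $[0,1]$ with $E\|X\|^2<\infty$. The subjects $i=1,2,\ldots$ are independent and identically distributed, and we observe
$$y_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad j=1,\ldots,n_i.$$
Here $x_i$ is a copy of $X$, the count $n_i\ge1$ is random, the times are uniform on $[0,1]$, and the errors are identically distributed with mean zero and variance $\sigma^2<\infty$. The curve, the count, the individual times and the individual errors are mutually independent.

We identify a kernel with its integral operator. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ for functions and to the Hilbert–Schmidt space for operators. Write
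$$K(s,t)=E[X(s)X(t)]=\sum_{m\ge1}\lambda_m\psi^0_m(s)\psi^0_m(t),\qquad \lambda_1\ge\lambda_2\ge\cdots\ge0,$$
so that $\sum_m\lambda_m=E\|X\|^2$. The orthonormal eigenfunctions $\psi_m^0$ are the functional empirical components (FECs), and $P_m$ is the projection onto the span of the first $m$ of them. A *system* is an orthonormal $M$-tuple $\psi=(\psi_1,\ldots,\psi_M)$, and $P_\psi$ is the projection onto its span.

For fully observed curves, least squares does yield eigenfunctions. The following is Theorem 1 of NYC, with the non-uniqueness made explicit.

**Theorem 1.** *Scores $\alpha$ and a system $\psi$ minimize $n^{-1}\sum_{i=1}^n\|x_i-\sum_{l=1}^M\alpha_{il}\psi_l\|^2$ if and only if $\alpha_{il}=\langle x_i,\psi_l\rangle$ and $\psi$ spans the same space as some choice of the first $M$ eigenfunctions of $\widehat K(s,t)=n^{-1}\sum_i x_i(s)x_i(t)$.*

For sparse observations, SOAP minimizes
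$$L_n(\alpha,\psi)=\frac1n\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\Big[y_{ij}-\sum_{l=1}^M\alpha_{il}\psi_l(t_{ij})\Big]^2 \tag{1}$$
over scores and systems. Assuming also that $\int(\psi_m^0)^4<\infty$ for each $m$, Theorems 2 and 3 of NYC make the following claim, for $M=1$ and for general $M$ respectively.

> **(C)** The minimizers $\hat\psi_1,\ldots,\hat\psi_M$ of (1) converge in $L^2$ to $\psi_1^0,\ldots,\psi_M^0$ almost surely.

We read (C) as allowing changes of sign.

It is convenient to eliminate the scores. Let $\mathbf y_i=(y_{i1},\ldots,y_{in_i})^T$, and let $\Psi_i$ be the $n_i\times M$ matrix with entries $\psi_l(t_{ij})$. Define
$$r_i(\psi)=\frac1{n_i}\min_{\mathbf a\in\mathbb R^M}|\mathbf y_i-\Psi_i\mathbf a|^2,\qquad R_n(\psi)=\frac1n\sum_{i=1}^n r_i(\psi),\qquad R(\psi)=E\,r_1(\psi).$$
Then $R_n(\psi)=\min_\alpha L_n(\alpha,\psi)$, and $R(\psi)\le E\,y_{11}^2<\infty$. For each fixed $\psi$, the strong law gives $R_n(\psi)\to R(\psi)$ almost surely.

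## 3 Selecting a Minimizer

The loss (1) has many minimizers. This section selects one of them from the data.

### 3.1 Estimating the FECs

Let $b_1=1$ and $b_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$. These functions form an orthonormal basis of $L^2[0,1]$. Write $[z]_c=\max\{-c,\min(z,c)\}$.

**Step I.** Choose deterministic $c=c_n\to\infty$ and integers $d=d_n\to\infty$ with $c^2d^2\log n/n\to0$. For instance, take $c=d=\lceil n^{1/5}\rceil$. Put $\mathbf b=(b_1,\ldots,b_d)^T$.

**Step II.** Set $\mathbf A_i=0$ if $n_i=1$, and otherwise set
$$\mathbf A_i=\frac1{n_i(n_i-1)}\sum_{j\ne k}[y_{ij}y_{ik}]_c\,\mathbf b(t_{ij})\mathbf b(t_{ik})^T.$$
Define the symmetric kernel
$$\widetilde K(s,t)=\mathbf b(s)^T\Big(\frac1n\sum_{i=1}^n\mathbf A_i\Big)\mathbf b(t).$$

**Step III.** List orthonormal eigenfunctions of $\widetilde K$ for all its positive eigenvalues, in decreasing order of eigenvalue. Continue the list with $b_{d+1},b_{d+2},\ldots$. Call the resulting sequence $\tilde\psi_1,\tilde\psi_2,\ldots$.

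### 3.2 Passing to an Exact Minimizer

Fix a smooth function $\kappa:\mathbb R\to[0,1]$ with $\kappa(0)=1$ that vanishes outside $(-1,1)$. For a function $g$, and for $h>0$ less than half the smallest distance between the observation times of the first $n$ subjects, put
$$g^h(t)=g(t)+\sum_{i,j}\{y_{ij}-g(t_{ij})\}\,\kappa\Big(\frac{t-t_{ij}}h\Big).$$
The times are almost surely distinct, so such $h$ exist. The added terms have disjoint supports, and hence
$$g^h(t_{ij})=y_{ij}\ \text{ for all } i,j,\qquad \|g^h-g\|^2\le2h\sum_{i,j}\{y_{ij}-g(t_{ij})\}^2. \tag{2}$$

**Step IV.** Apply the Gram–Schmidt procedure to $(\tilde\psi_1^h,\tilde\psi_2,\ldots,\tilde\psi_M)$. Use the largest admissible $h\in\{1/2,1/4,\ldots\}$ for which the output $\psi^*$ is defined and satisfies $\max_l\|\psi^*_l-\tilde\psi_l\|<1/n$.

## 4 Theoretical Results

Theorem 2 refutes (C). Theorem 3 establishes its conclusion for the selected minimizer. Theorem 4 treats all minimizers in a finite-rank model.

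**Theorem 2.** *Almost surely, for every $n$, every system $f$ and every $\eta>0$, there are scores $\alpha$ and a system $\psi$ of infinitely differentiable functions such that*
$$L_n(\alpha,\psi)=0,\qquad \max_l\|\psi_l-f_l\|<\eta.$$

Take $f_1$ orthogonal to $\psi_1^0$ and $\eta=1/n$. This gives global minimizers with $\|\hat\psi_1\pm\psi_1^0\|\to\sqrt2$. Therefore (C) is false for every process and every $M$.

**Theorem 3.** *Suppose that $p=P(n_1\ge2)>0$. Almost surely, $\psi^*$ is, with suitable scores, a global minimizer of (1) for every $n$, and*
$$\operatorname{dist}\big(\psi^*_l,\ \ker(K-\lambda_lI)\big)\to0,\qquad l=1,\ldots,M.$$
*In particular, $\min_\pm\|\psi_l^*\pm\psi_l^0\|\to0$ whenever $\lambda_l$ is a simple eigenvalue. The same limits hold for $\tilde\psi_l$.*

The consistency comes entirely from Steps I–III. Step IV serves only to make the estimate a minimizer of (1).

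The qualifications in Theorem 3 are necessary. The kernel determines an eigenfunction only up to sign, or up to rotation within an eigenspace. If $p=0$, no estimator is consistent for all processes. To see this, let $\xi_1,\xi_2$ be independent standard normal variables, and compare
$$X(t)=\xi_1\qquad\text{with}\qquad X(t)=\xi_1\cos(t-\tfrac12)+\xi_2\sin(t-\tfrac12).$$
Both processes are standard normal at each $t$, so the data have the same law when $n_i\equiv1$. Yet their first FECs are $1$ and a multiple of $\cos(t-\frac12)$.

In their computations, NYC restrict $\psi$ to the span of finitely many basis functions. The next theorem gives conditions under which that estimator is consistent.

**Theorem 4.** *Let $\mathcal S$ be a finite-dimensional space of continuous functions whose nonzero members are nonzero almost everywhere, such as polynomials or trigonometric polynomials of bounded degree. Suppose that*
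$$\lambda_M>0=\lambda_{M+1},\qquad \psi_1^0,\ldots,\psi_M^0\in\mathcal S,\qquad P(n_1>M)>0.$$
*Almost surely, every sequence $\hat\psi$ that minimizes $R_n$ over systems in $\mathcal S$, up to an error $o(1)$, satisfies $\|P_{\hat\psi}-P_M\|\to0$.*

For $M=1$ this is (C). For $M\ge2$, a rotation of a minimizer is again a minimizer, so nothing beyond the span can converge for all minimizers.

The proofs use two lemmas.

**Lemma 1.** *Let $A=\sum_{k\ge1}a_k\,e_k\otimes e_k$, where the $e_k$ are orthonormal and $a_1\ge a_2\ge\cdots\ge0$ are summable. Let $Q$ be the projection onto the span of $e_1,\ldots,e_m$. Then every orthogonal projection $P$ of rank $m$ satisfies*
$$\langle A,Q-P\rangle\ge\tfrac12(a_m-a_{m+1})\|Q-P\|^2.$$

**Lemma 2.** *Let $\psi$ be a system of continuous functions for which $\Psi_1$ has rank $\min(n_1,M)$ almost surely, and let $\rho<R(\psi)$. There is $\delta>0$ such that, almost surely for all large $n$, we have $R_n(\phi)>\rho$ simultaneously for all $\phi$ with $\max_l\sup_t|\phi_l(t)-\psi_l(t)|<\delta$.*

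## 5 Application: Random Straight Lines

Theorem 2 exploits interpolation, so one might hope that regularization restores (C). The following example shows that a fixed basis or a fixed penalty does not. It also shows that the rank condition in Theorem 4 cannot be dropped.

Take $M=1$, $n_i\equiv2$, any $\sigma^2\ge0$, and
$$X(t)=\xi_1\sqrt3\,t+\xi_2(2-3t), \tag{3}$$
where $\xi_1,\xi_2$ are independent centered normal variables with variances $3$ and $2$. The functions $\sqrt3\,t$ and $2-3t$ are orthonormal. Thus $\lambda_1=3$, $\lambda_2=2$ and $\psi_1^0(t)=\sqrt3\,t$, and all the assumptions of NYC hold.

**Theorem 5.** *In model (3), let $\hat\psi_1$ minimize $R_n(\psi_1)+\gamma_n\|\psi_1''\|^2$, up to an error $o(1)$, over the unit-norm members of a subspace $\mathcal S_n$ of the Sobolev space $H^2[0,1]$ that contains the constants. Suppose that either*

*(a) $\mathcal S_n$ is a fixed finite-dimensional space and $\gamma_n\ge0$, or*

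*(b) $\gamma_n\ge\gamma>0$ for all $n$.*

*Then $\liminf_n\min_\pm\|\hat\psi_1\pm\psi_1^0\|>0$ almost surely.*

Case (a) includes polynomial and cubic spline bases, both of which can represent the process exactly. The reason for the failure is that the limiting loss prefers the constant function to the true FEC:
$$R(1)=\frac{\sigma^2}2+\frac98\ <\ \frac{\sigma^2}2+4(1-\log2)=R(\psi_1^0). \tag{4}$$

## 6 Conclusions

The consistency theorem of NYC cannot be proved as stated. Without restrictions, the SOAP loss vanishes on a dense set of systems. With a fixed basis or penalty, it can favor the wrong function in the limit.

Two corrected versions have short proofs. One selects a minimizer and applies to every process with finite second moments. The other covers all minimizers in a fixed basis when the rank is correctly specified.

Like (C), our results concern global minimizers rather than the iterates of an alternating algorithm. We make no claim about arbitrary minimizers when the basis grows while the penalty vanishes, and Theorem 4 does not cover spline bases.

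## Appendix: Proofs

### A.1 Proof of Lemma 1

Put $p_k=\|Pe_k\|^2\in[0,1]$ and $\tau=a_{m+1}$. Bessel's inequality gives $\sum_kp_k\le m$. Since $\langle A,Q-P\rangle=\sum_{k\le m}a_k-\sum_ka_kp_k$, we have
$$\langle A,Q-P\rangle=\sum_{k\le m}(a_k-\tau)(1-p_k)+\sum_{k>m}(\tau-a_k)p_k+\tau\Big(m-\sum_kp_k\Big). \tag{5}$$
Every term on the right is nonnegative. The first sum is at least $(a_m-a_{m+1})\sum_{k\le m}(1-p_k)$. Finally,
$$\|Q-P\|^2=2m-2\langle Q,P\rangle=2\sum_{k\le m}(1-p_k).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

By Pythagoras, the criterion equals
$$\frac1n\sum_i\|x_i\|^2-\langle\widehat K,P_\psi\rangle+\frac1n\sum_{i,l}\big(\alpha_{il}-\langle x_i,\psi_l\rangle\big)^2.$$
This determines the scores and leaves $\langle\widehat K,P_\psi\rangle$ to be maximized.

Apply (5) with $A=\widehat K$, $m=M$ and $P=P_\psi$. Since $\widehat K$ has finite rank, we can take $(e_k)$ complete, so that the last term vanishes. The maximum is attained exactly when $p_k=1$ for $a_k>\tau$ and $p_k=0$ for $a_k<\tau$. This says that the range of $P_\psi$ consists of the eigenspaces with eigenvalue above $\tau$, together with a subspace of the eigenspace for $\tau$. These are precisely the spans of the possible choices of the first $M$ eigenfunctions. $\blacksquare$

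### A.3 Proof of Theorem 2

Choose smooth functions $g_l$ close to $f_l$ in $L^2$. By (2), $g_1^h$ is also close to $f_1$ when $h$ is small. The Gram–Schmidt map is defined and continuous near $f$, and it fixes $f$. Applied to $(g_1^h,g_2,\ldots,g_M)$, it therefore gives a smooth system $\psi$ within $\eta$ of $f$, provided the approximations are close enough.

We have $\psi_1=g_1^h/\|g_1^h\|$. Set $\alpha_{i1}=\|g_1^h\|$ and $\alpha_{il}=0$ for $l\ge2$. By (2), every residual in (1) is zero. $\blacksquare$

### A.4 Proof of Theorem 3

The preceding proof, with $g_l=f_l=\tilde\psi_l$, shows that Step IV is well defined and that $R_n(\psi^*)=0$. Since $\|\psi_l^*-\tilde\psi_l\|<1/n$, it suffices to prove the limits for $\tilde\psi_l$.

*The mean of $\widetilde K$.* Let $\epsilon,\epsilon'$ be independent errors, independent of $X$, and put
$$K_c(s,t)=E\Big(\big[(X(s)+\epsilon)(X(t)+\epsilon')\big]_c\Big),\qquad v(t)^2=E\,X(t)^2+\sigma^2.$$
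By Cauchy–Schwarz, the unclipped product has absolute mean at most $v(s)v(t)$, and this bound lies in $L^2([0,1]^2)$. Dominated convergence gives $K_c\to K$ almost everywhere as $c\to\infty$, and a second application gives $\|K_c-K\|\to0$.

Let $\Pi_d$ be the projection onto the span of $b_k(s)b_{k'}(t)$, $k,k'\le d$. The times are independent and uniform, so $E\widetilde K=p\,\Pi_dK_c$. Hence
$$\|E\widetilde K-pK\|\le\|K_c-K\|+\|\Pi_dK-K\|\to0.$$

*The fluctuation of $\widetilde K$.* Hoeffding's (1963) inequality states that an average of $n$ independent variables in $[-B,B]$ differs from its mean by more than $u$ with probability at most $2\exp\{-nu^2/(2B^2)\}$. Each of the $d^2$ entries of $\mathbf A_i$ is bounded by $2c$. Taking $u=\eta/d$ for each entry gives
$$P\big(\|\widetilde K-E\widetilde K\|>\eta\big)\le2d^2\exp\{-n\eta^2/(8c^2d^2)\}.$$
By Step I, this is at most $2n\cdot n^{-3}$ for large $n$. The Borel–Cantelli lemma now yields $\|\widetilde K-pK\|\to0$ almost surely.

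*The eigenfunctions.* Let $\widetilde P_m$ be the projection onto the span of $\tilde\psi_1,\ldots,\tilde\psi_m$, and let $\widetilde K_+$ be the positive part of $\widetilde K$. Lemma 1, applied to $\widetilde K_+$, gives
$$\langle\widetilde K,P_m\rangle\le\langle\widetilde K_+,P_m\rangle\le\langle\widetilde K_+,\widetilde P_m\rangle=\langle\widetilde K,\widetilde P_m\rangle.$$
Lemma 1, applied to $pK$, then gives
$$\frac p2(\lambda_m-\lambda_{m+1})\|P_m-\widetilde P_m\|^2\le\langle pK-\widetilde K,\,P_m-\widetilde P_m\rangle\le\|pK-\widetilde K\|\,\|P_m-\widetilde P_m\|.$$
Thus $\|\widetilde P_m-P_m\|\to0$ whenever $\lambda_m>\lambda_{m+1}$.

Fix $l$. Let $m$ be the number of eigenvalues larger than $\lambda_l$, and let $m'$ be the last index with $\lambda_{m'}=\lambda_l$, where $m'=\infty$ if $\lambda_l=0$. Set $P_0=\widetilde P_0=0$ and $P_\infty=\widetilde P_\infty=I$. Then $P_{m'}-P_m$ projects onto $\ker(K-\lambda_lI)$, while $\widetilde P_{m'}-\widetilde P_m$ fixes $\tilde\psi_l$. Therefore
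$$\operatorname{dist}\big(\tilde\psi_l,\ker(K-\lambda_lI)\big)\le\|\widetilde P_{m'}-P_{m'}\|+\|\widetilde P_m-P_m\|\to0.$$
If this eigenspace is a line, the unit vector $\tilde\psi_l$ approaches the set $\{\pm\psi_l^0\}$. $\blacksquare$

### A.5 Proof of Lemma 2

Let $r_i^\delta$ be the infimum of $n_i^{-1}|\mathbf y_i-(\Psi_i+D)\mathbf a|^2$ over all $\mathbf a$ and all matrices $D$ with entries in $(-\delta,\delta)$. Rational $\mathbf a$ and $D$ suffice, so $r_i^\delta$ is measurable.

Almost surely, $r_i^\delta\uparrow r_i(\psi)$ as $\delta\downarrow0$. Indeed, if $n_i\le M$, both quantities are zero. If $n_i>M$, the projection $B(B^TB)^{-1}B^T$ is continuous at the full-rank matrix $B=\Psi_i$.

By monotone convergence, $E\,r_1^\delta>\rho$ for some $\delta>0$. Every $\phi$ in the statement satisfies $R_n(\phi)\ge n^{-1}\sum_ir_i^\delta$, and the strong law finishes the proof. $\blacksquare$

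### A.6 Proof of Theorem 4

We first record a fact about ranks. For a fixed $q$-dimensional subspace $V\subset\mathcal S$, evaluation at $m$ independent uniform times has rank $\min(m,q)$ almost surely. Indeed, if some nonzero member of $V$ vanishes at the first $j$ times, it is almost surely nonzero at the next one, so the rank increases by one.

Consequently, Lemma 2 applies to every system in $\mathcal S$. Let $H$ be the projection onto the orthogonal complement of the columns of $\Psi_1$, and put $\mathbf x=(x_1(t_{1j}))_{j\le n_1}$. The trace of $H$ is $(n_1-M)_+$, so averaging over the errors gives
$$R(\psi)=\sigma^2E\frac{(n_1-M)_+}{n_1}+E\frac{|H\mathbf x|^2}{n_1}. \tag{6}$$
The first term does not depend on $\psi$.

Let $V^0$ be the span of $\psi^0=(\psi_1^0,\ldots,\psi_M^0)$. Since $E\|X-P_MX\|^2=\sum_{k>M}\lambda_k=0$, we may take $x_1\in V^0$. This changes the observations only on a null event. The second term of (6) then vanishes at $\psi=\psi^0$.

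Now suppose that $\psi$ spans $V\ne V^0$. Then $P(x_1\notin V)>0$, since otherwise the range $V^0$ of $K$ would lie in $V$. By independence, the event $\{x_1\notin V,\ n_1>M\}$ has positive probability. On this event, the fact about ranks, applied conditionally to $V+\mathbb Rx_1$, shows that $H\mathbf x\ne0$ almost surely. Hence $R(\psi)>R(\psi^0)$.

Fix $\eta>0$. The systems in $\mathcal S$ with $\|P_\psi-P_M\|\ge\eta$ form a compact set in the uniform norm. Apply Lemma 2 at each such $\psi$, with a level between $R(\psi^0)$ and $R(\psi)$, and pass to a finite subcover. We obtain $\rho>R(\psi^0)$ such that, almost surely for large $n$, $R_n>\rho$ throughout this set. On the other hand,
$$R_n(\hat\psi)\le R_n(\psi^0)+o(1)\to R(\psi^0).$$
So $\hat\psi$ eventually lies outside the set. Taking $\eta=1,1/2,1/3,\ldots$ completes the proof. $\blacksquare$

### A.7 Proof of Theorem 5

Write $X(t)=U+Wt$, where $U=2\xi_2$ and $W=\sqrt3\,\xi_1-3\xi_2$. Then $EU^2=8$ and $EW^2=27$. Let $s,t$ be the two observation times. If $\psi_1$ is nonzero almost everywhere, projecting onto the line orthogonal to $(\psi_1(s),\psi_1(t))$ gives
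$$R(\psi_1)=\frac{\sigma^2}2+\frac12E\,\frac{\{X(s)\psi_1(t)-X(t)\psi_1(s)\}^2}{\psi_1(s)^2+\psi_1(t)^2}.$$

For $\psi_1=1$, the second term is
$$\tfrac14\,EW^2\,E(s-t)^2=\tfrac14\cdot27\cdot\tfrac16=\tfrac98.$$
For $\psi_1=\sqrt3\,t$, it is
$$\tfrac12\,EU^2\,E\frac{(s-t)^2}{s^2+t^2}=4(1-\log2).$$
Here we used symmetry and the substitution $s=ut$ to obtain
$$\int_0^1\!\!\int_0^1\frac{2st}{s^2+t^2}\,ds\,dt=2\int_0^1t\,dt\int_0^1\frac{2u}{1+u^2}\,du=\log2.$$
Since $\log2<0.7$, the number $\rho=\sigma^2/2+6/5$ lies strictly between $R(1)$ and $R(\psi_1^0)$. This proves (4).

The constant function is admissible and has zero penalty. Almost surely for large $n$, therefore,
$$R_n(\hat\psi_1)+\gamma_n\|\hat\psi_1''\|^2\le R_n(1)+o(1)<\rho. \tag{7}$$
Apply Lemma 2 at $\psi_1^0$, and note that $R_n(-\phi)=R_n(\phi)$. We obtain $\delta>0$ such that eventually, for both signs,
$$\sup_t|\hat\psi_1(t)\pm\psi_1^0(t)|\ge\delta. \tag{8}$$

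For large $n$, the functions $\hat\psi_1\pm\psi_1^0$ lie in a relatively compact subset of $C[0,1]$. In case (a), they are bounded in a fixed finite-dimensional space. In case (b), their norms are at most $2$ and, by (7), their second derivatives have squared norm at most $\rho/\gamma$. They are thus bounded in $H^2[0,1]$, which embeds compactly in $C[0,1]$.

A subsequence tending to zero in $L^2$ would therefore have a further subsequence tending to zero uniformly. This contradicts (8). $\blacksquare$
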